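\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[The dual majorizing measure theorem]{The Dual Majorizing Measure Theorem for Arbitrary Log-Concave Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a canonical process generated by independent symmetric variables with log-concave tails, we show that the expected supremum is equivalent, up to universal constants, to the largest size of a separation tree in the index set. Separation is measured by the coordinate costs of Hu, Wang and Wu. This removes both regularity conditions from the dual majorizing measure theorem of Hu, Ulyanov and Wang. For Bernoulli processes it answers a question of Hu, Wang and Wu. The proof starts from their majorizing measure theorem and converts measures into trees by hashing coordinates. An example shows that no such conversion exists for general families of distances. For a finite subset of $\mathbb R^d$, the tree is found in deterministic polynomial time, given real arithmetic and access to the costs and their inverses.
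\end{abstract}

\maketitle

\section{Introduction}

Let $(Y_i)_{i\ge1}$ be independent symmetric random variables, and let $T$ be a non-empty subset of $\ell^2$. The \emph{canonical process} over $T$ is $X_t=\sum_{i\ge1}t_iY_i$, $t\in T$. We are interested in
\[
\E\sup_{t\in T}X_t:=\sup\Bigl\{\E\max_{t\in F}X_t:\ F\subset T \text{ finite and non-empty}\Bigr\}.
\]

For Gaussian variables, the theorem of Fernique \cite{Fer} and Talagrand \cite{Tal87} expresses this quantity as an infimum over probability measures on $T$. Each measure certifies an upper bound. There is also a dual form, a supremum over trees of well separated subsets of $T$, in which each tree certifies a lower bound. See Gu\'edon and Zvavitch \cite{GZ} and Talagrand \cite{Tal}. The dual form is the one used by Ding, Lee and Peres \cite{DLP} to estimate cover times. Borst, Dadush, Olver and Sinha \cite{BDOS} showed how to round a measure on a metric space to such a tree.

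Put
\[
U_i(x)=-\log\mathsf P\{|Y_i|\ge x\}\in[0,\infty],\qquad x\ge0 .
\]
The variables have \emph{log-concave tails} if every $U_i$ is convex. Lata{\l}a \cite{Lat} characterized the expected supremum for normalized variables of this kind under the conditions
\begin{equation}\label{eq:reg}
U_i(2x)\le C_0U_i(x)\quad(x\ge1),\qquad U_i'(0)\ge1/C_0 ;
\end{equation}
see also \cite{LT} and \cite[Chapter 8]{Tal}. Under the same conditions, Hu, Ulyanov and Wang \cite{HUW} obtained the dual form, in terms of parameterized separation trees. These conditions exclude all bounded variables, and in particular random signs, whose suprema were characterized by Bednorz and Lata{\l}a \cite{BL}.

On the side of measures, \eqref{eq:reg} is no longer needed. Liu and Zadik \cite{LZ} gave an information-theoretic proof of the Bernoulli theorem. Hu, Wang and Wu \cite{HWW1} then proved a majorizing measure theorem for all log-concave tails; see also Bednorz, Martynek and Meller \cite{BMM}. Bednorz \cite{Bed} found a formula of the same type for unconditional log-concave vectors.

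Less is known on the side of trees. The closest result is that of Hu, Wang and Wu \cite{HWW2}. They compare trees with measures for abstract families of distances, assuming an inclusion between balls at consecutive scales that plays the role of \eqref{eq:reg}. For Bernoulli processes they show that every tree gives a lower bound. They ask whether the best tree always gives the correct order, and they prove that it does for bounded convex unconditional subsets of $\mathbb R^d$.

We prove the dual theorem for all log-concave tails and all index sets. Separation is measured by the functions
\[
\psi_j(s,t)=\sum_{i\ge1}\theta_i\bigl(r^j|s_i-t_i|\bigr),\qquad j\in\mathbb Z,
\]
where $\theta_i$ is the cost attached to $U_i$ in \cite{HWW1}. For signs, $\theta_i(y)=\min\{y^2,1\}$. In a separation tree, each node $A$ other than the root is one of $2^{2^{\nn(A)}}$ siblings at mutual $\psi_{\jj(A)}$-distance at least $2^{\nn(A)}$, and $\nn$ increases along branches. Section 2 contains the definitions.

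\begin{theorem}\label{thm:main}
Let $(Y_i)$ be independent symmetric variables with log-concave tails, normalized by \eqref{eq:norm}, and let $r\ge8$. For every non-empty $T\subset\ell^2$,
\[
\sup_{\cT}\ \min_{A_0\text{ leaf of }\cT}\ \sum_{\substack{A\in\cT,\ A\supset A_0\\ A\text{ not the root}}}2^{\nn(A)}r^{-\jj(A)}\ \sim_r\ \E\sup_{t\in T}X_t ,
\]
where $\cT$ ranges over the separation trees in $T$. The same holds if $\cT$ ranges over regular separation trees only. The constants depend on $r$ alone, so they are universal for $r=8$.
\end{theorem}

\begin{corollary}\label{cor:bern}
Let $(\varepsilon_i)$ be independent random signs, and let $\rho_{\varphi^{\mathrm B}}$ be the Bernoulli tree functional of \cite{HWW2}, with parameter $r\ge4$. For every non-empty $T\subset\ell^2$,
\[
\E\sup_{t\in T}\sum_{i\ge1}t_i\varepsilon_i\lesssim_r\rho_{\varphi^{\mathrm B}}(T).
\]
Thus the question of \cite{HWW2} has a positive answer.
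\end{corollary}

In \cite{HUW,HWW2} the children of a node are balls around separated points. This works because a ball at the next scale is small at the present scale, even when its radius is much larger. For signs this is false: $\psi_j$ and $\psi_{j+1}$ may coincide on $T$, and a ball that is heavy enough to be split further may contain all its intended siblings.

Our children are not balls. We record the large coordinates of a point in a short hash table and group together the points with the same table. One of the groups has measure at least $e^{-K2^n}$, while its whole neighbourhood has measure at most $e^{-c2^n}$. We keep this group, discard the rest of its neighbourhood, and repeat.

This gives a deterministic equivalence between trees and measures (Theorem \ref{thm:det}), which is the main contribution of the paper. The comparison of measures with the expected supremum is taken from \cite{HWW1}. Some use of the coordinates is unavoidable: the equivalence fails for costs $\min\{y^2,\nu_i\}$ with small $\nu_i$ (Theorem \ref{thm:counter}). The proof is constructive, and it yields a polynomial-time algorithm for finite sets (Theorem \ref{thm:alg}).

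Section 2 fixes the notation and states the result of \cite{HWW1} that we need. Section 3 shows how to split one node. Theorem \ref{thm:main} is proved in Section 4. Section 5 treats three examples, and Section 6 describes the algorithm.

\section{Preliminaries}

We fix $r\ge8$. We write $A\lesssim_rB$ if $A\le C(r)B$, and $A\sim_rB$ if also $B\lesssim_rA$. Logarithms are natural unless a base is shown, and $\diam$ is the Euclidean diameter.

After deleting variables that vanish identically and rescaling the others, we may assume that
\begin{equation}\label{eq:norm}
\sup\{x\ge0:U_i(x)\le1\}=1 .
\end{equation}
By convexity $U_i(x)\ge x$ for $x>1$, so $\sup_i\E Y_i^2<\infty$. Let $\hat U_i(x)=x^2$ for $|x|\le1$ and $\hat U_i(x)=2U_i(|x|)-1$ for $|x|>1$. This is a convex function. Let $b_i\in[1,\infty]$ be the essential supremum of $|Y_i|$, and define
\begin{equation}\label{eq:theta}
\theta_i(y)=\int_0^{b_i}\hat U_i'(x)\,\mathbf 1_{\{\hat U_i'(x)<2y\}}\,dx,\qquad y\ge0 ,
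\end{equation}
with the right derivative. In the notation of \cite{HWW1}, $\theta_i(y)=\Psi_i(2y)$. We have
\begin{equation}\label{eq:std}
\theta_i:[0,\infty)\to[0,\infty]\text{ is non-decreasing, and }\theta_i(y)=y^2\text{ for }y\le1 .
\end{equation}
Our deterministic arguments use no other property of the costs.

Define $\psi_j$ as in the introduction. Since $|s_i-t_i|\le2\max\{|s_i-x_i|,|x_i-t_i|\}$,
\begin{equation}\label{eq:tri}
\psi_j\le\psi_{j+1},\qquad \psi_j(s,t)\le\psi_{j+1}(s,x)+\psi_{j+1}(x,t).
\end{equation}

For a probability measure $\mu$ on a finite set $T$ and $t\in T$, put
\[
h_j^\mu(t)=-\log\sum_{s\in T}\mu(s)e^{-\psi_j(s,t)},\qquad
\cM(T)=\inf_\mu\max_{t\in T}\sum_{j\in\mathbb Z}r^{-j}h_j^\mu(t).
\]
We omit the superscript when $\mu$ is fixed. The quantity $h_j^\mu(t)$ is non-decreasing in $j$ and convex in $\mu$, and $0\le h^\mu_j(t)\le-\log\mu(t)$. The balls $B_j(t,v)=\{s\in T:\psi_j(s,t)\le v\}$ satisfy
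\[
e^{-v}\mu(B_j(t,v))\le e^{-h_j(t)}\le\mu(B_j(t,v))+e^{-v}.
\]
Consequently,
\begin{gather}
\mu(B_j(t,v))\le e^{v-h_j(t)},\label{eq:small}\\
\mu(B_j(t,v))\ge e^{-v}\quad\text{if }v\ge2\text{ and }h_j(t)\le v/2 .\label{eq:large}
\end{gather}

\begin{theorem}[Hu, Wang and Wu {\cite[Theorem 1.1]{HWW1}}]\label{thm:HWW}
Let $Y_1,\dots,Y_d$ be independent symmetric variables with log-concave tails satisfying \eqref{eq:norm}. For every finite non-empty $T\subset\mathbb R^d$, the quantity $\E\max_{t\in T}X_t$ is equivalent, with universal constants, to
\[
\inf_\mu\max_{t\in T}\int_0^\infty-\log\sum_{s\in T}\mu(s)\exp\Bigl(-\sum_{i\le d}\theta_i\Bigl(\frac{|s_i-t_i|}{2a}\Bigr)\Bigr)\,da ,
\]
where $\mu$ ranges over the probability measures on $T$.
\end{theorem}

\begin{lemma}\label{lem:HWW}
Under the assumptions of Theorem \ref{thm:main}, $\E\max_{t\in T}X_t\sim_r\cM(T)$ for every finite non-empty $T\subset\ell^2$.
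\end{lemma}

\begin{proof}
The integrand in Theorem \ref{thm:HWW} is non-increasing in $a$ and equals $h_j^\mu(t)$ at $a=r^{-j}/2$. This proves the lemma for $T\subset\mathbb R^d$.

In general, project $T$ onto the first $d$ coordinates. The projection is injective for large $d$, and the expected maxima converge because $\sup_i\E Y_i^2<\infty$. The corresponding functions $\mu\mapsto\max_t\sum_jr^{-j}h_j^\mu(t)$ are lower semicontinuous on a compact simplex. By monotone convergence they increase to the function associated with $T$. Hence their minima converge to $\cM(T)$.
\end{proof}

A \emph{tree} in $T$ is a finite family $\cT$ of non-empty subsets of $T$, any two of which are disjoint or nested, with a largest member called the root. The children of a node are the maximal nodes strictly contained in it. A leaf is a node without children. We write $A^*$ for the parent of $A$. We put $N_n=2^{2^n}$ for all $n\ge0$, so that $N_0=2$. The next definition adapts those of \cite{HUW,HWW2}.

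\begin{definition}[Separation tree]
A \emph{separation tree} is a tree in which each node $A$ other than the root carries integers $\nn(A)\ge0$ and $\jj(A)$, shared by its siblings, such that:
\begin{enumerate}
\item $A^*$ has exactly $N_{\nn(A)}$ children;
\item $\psi_{\jj(A)}(s,t)\ge2^{\nn(A)}$ whenever $s$ and $t$ lie in different children of $A^*$;
\item $\nn(A)>\nn(A^*)$ unless $A^*$ is the root.
\end{enumerate}
It is \emph{regular} if, whenever $A^*$ is not the root,
\begin{equation}\label{eq:regular}
\jj(A)>\jj(A^*),\qquad 2^{\nn(A)-\nn(A^*)}\le(4r)^{\jj(A)-\jj(A^*)} .
\end{equation}
\end{definition}

We write $\tau(\cT)$ for the minimum over leaves in Theorem \ref{thm:main}. Let $\Size(T)$ be the supremum of $\tau(\cT)$ over the separation trees in $T$, and $\Size_{\rm reg}(T)$ the supremum over the regular ones.

\section{Splitting condition}

In this section the costs satisfy \eqref{eq:std}, the set $T\subset\ell^2$ is finite, and $\mu$ is a probability measure that charges every point of $T$.

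We first isolate the part of $\psi_k$ that counts coordinates. Put
\[
\chi_k(s,t)=\sum_{i\ge1}\bigl\lfloor\theta_i(r^k|s_i-t_i|)\bigr\rfloor\le\psi_k(s,t),
\]
where $\lfloor\infty\rfloor=\infty$. Then
\begin{equation}\label{eq:split}
\psi_j\le2\chi_k+r^{-2(k-j)}\psi_k\qquad(j\le k).
\end{equation}
Indeed, $\theta_i(r^{j-k}y)=r^{-2(k-j)}\theta_i(y)$ for $y<1$, while $\theta_i(r^{j-k}y)\le\theta_i(y)\le2\lfloor\theta_i(y)\rfloor$ for $y\ge1$.

The counting part can be described by sets of labels.

\begin{lemma}\label{lem:labels}
Fix $u\in T$ and $k\in\mathbb Z$. One can attach to each $s\in T$ two sets $P(s)\subset Q(s)$ such that $|Q(s)|\le3\psi_{k+1}(s,u)$ and such that
\[
\delta(s,t):=|P(s)\setminus Q(t)|+|P(t)\setminus Q(s)|
\]
satisfies $\chi_k(s,t)\le\delta(s,t)\le2\psi_{k+1}(s,t)$.
\end{lemma}

\begin{proof}
For a pair $\omega=(i,l)$ of positive integers, put
\begin{equation}\label{eq:thr}
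a_\omega=\inf\{y\ge0:\theta_i(y)\ge l\}\in[1,\infty].
\end{equation}
Keep only the pairs with $a_\omega<\infty$. The number $\chi_k(s,t)$ counts the pairs with $\theta_i(r^k|s_i-t_i|)\ge l$. A pair is counted if $r^k|s_i-t_i|>a_\omega$, and only if $r^k|s_i-t_i|\ge a_\omega$. Define
\begin{gather*}
z_\omega(s)=\Bigl\lfloor\frac{3r^k(s_i-u_i)}{a_\omega}+\frac12\Bigr\rfloor,\qquad
P(s)=\{(\omega,z_\omega(s)):|z_\omega(s)|\ge2\},\\
Q(s)=\{(\omega,z):z\in\mathbb Z,\ |z|\ge2,\ |z-z_\omega(s)|\le1\}.
\end{gather*}

Each $\omega$ contributes at most three elements to $Q(s)$, and none if $z_\omega(s)=0$. If $z_\omega(s)\ne0$, then $r^{k+1}|s_i-u_i|\ge ra_\omega/6>a_\omega$. Hence $|Q(s)|\le3\chi_{k+1}(s,u)$.

A pair $\omega$ contributes one element to $P(s)\setminus Q(t)$ when $|z_\omega(s)|\ge2$ and $|z_\omega(s)-z_\omega(t)|\ge2$, and none otherwise. The second inequality forces $3r^k|s_i-t_i|>a_\omega$, so $\delta\le2\chi_{k+1}$. If $\omega$ is counted by $\chi_k(s,t)$, then $|z_\omega(s)-z_\omega(t)|\ge3$. One of these two integers then has modulus at least $2$, so $\omega$ contributes to $\delta(s,t)$.
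\end{proof}

There is no bound on the total number of labels, so we hash them. For a map $f$ and a finite subset $V$ of its domain, let $\col_f(V)=|V|-|f(V)|$. This number of collisions is non-decreasing in $V$. The following estimate is a standard use of pessimistic estimators \cite{Rag}.

\begin{lemma}\label{lem:hash}
Let $(V_\alpha)$ be a finite family of sets with at most $v$ elements each, let $w_\alpha\ge0$, and let $M\ge1$ be an integer. There is a map $f:\bigcup_\alpha V_\alpha\to\{1,\dots,M\}$ with
\[
\sum_\alpha w_\alpha e^{\col_f(V_\alpha)}\le e^{2v^2/M}\sum_\alpha w_\alpha .
\]
\end{lemma}

\begin{proof}
We assign the values of $f$ one at a time. When $f$ is defined on a set $D$, put
\[
\Phi=\sum_\alpha w_\alpha e^{\col_f(V_\alpha\cap D)}(1+2v/M)^{|V_\alpha\setminus D|}.
\]
Give a new element a uniformly distributed value. In each $V_\alpha$ containing it, the number of collisions increases by one with probability at most $v/M$, and is otherwise unchanged. Since $1+(e-1)v/M\le1+2v/M$, some value does not increase $\Phi$. We choose such a value. Comparing the final and initial values of $\Phi$ proves the lemma.
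\end{proof}

\begin{definition}[Splitting condition]
A point $t\in T$ satisfies the \emph{splitting condition} at $(j,n)$, where $j\in\mathbb Z$ and $n\ge0$, if
\[
h_j(t)\ge64\cdot2^n,\qquad h_{j+14}(t)\le128(2r)^{14}\,2^n .
\]
\end{definition}

Fix $(j,n)$ and write $p=2^n$. For $C\subset T$, define the neighbourhood
\[
W(C)=\bigcup_{s\in C}B_{j+14}(s,p).
\]
The next lemma is the central step. The table used in its proof is a pair of Bloom filters \cite{Blo} with one hash function.

\begin{lemma}\label{lem:isolate}
There is $K_0=K_0(r)$ with the following property. If every point of a non-empty set $E\subset T$ satisfies the splitting condition at $(j,n)$, then there is $C\subset E$ with
\[
\mu(C)\ge e^{-K_0p}\mu(E),\qquad\mu(W(C))\le4e^{-7p}.
\]
\end{lemma}

\begin{proof}
Put $k=j+12$ and $L=256(2r)^{14}p$.

\emph{Step 1: localization.} By \eqref{eq:large}, $\mu(B_{k+2}(t,L))\ge e^{-L}$ for $t\in E$. A maximal disjoint family of these balls has at most $e^L$ members. By maximality and \eqref{eq:tri}, the balls $B_{k+1}(u,2L)$ around their centres cover $E$. So for some centre $u$,
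\[
A:=E\cap B_{k+1}(u,2L)\quad\text{satisfies}\quad\mu(A)\ge e^{-L}\mu(E).
\]
For $s,t\in A$ we have $\psi_k(s,t)\le4L$. Also $4Lr^{-22}=2^{24}r^{-8}p\le p$. Thus \eqref{eq:split} gives
\begin{equation}\label{eq:onA}
\psi_{j+1}(s,t)\le2\chi_k(s,t)+p\qquad(s,t\in A).
\end{equation}
Take $P$, $Q$ and $\delta$ from Lemma \ref{lem:labels} for these $u$ and $k$. Then $|Q(s)|\le6L$ for $s\in A$.

\emph{Step 2: hashing.} For each $x\in W(A)$ fix $\pi(x)\in A$ with $\psi_{k+2}(x,\pi(x))\le p$. Apply Lemma \ref{lem:hash} to the sets
\[
V_{s,x}=Q(s)\cup Q(\pi(x)),\qquad(s,x)\in A\times W(A),
\]
with weights $\mu(s)\mu(x)$, $v=12L$ and $M=\lceil2v^2/p\rceil$. Note that $M\lesssim_rp$. Call $(s,x)$ \emph{bad} if $\col_f(V_{s,x})>8p$. By Markov's inequality,
\begin{equation}\label{eq:bad}
\sum_{(s,x)\text{ bad}}\mu(s)\mu(x)\le e^{-7p}\mu(A).
\end{equation}
Partition $A$ according to the value of the pair $\bigl(f(P(s)),f(Q(s))\bigr)$. There are at most $4^M$ cells. Let $C(s)$ be the cell containing $s$. For $s,t\in A$ put
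\[
\delta_f(s,t)=|f(P(s))\setminus f(Q(t))|+|f(P(t))\setminus f(Q(s))| .
\]
This number depends only on $C(s)$ and $C(t)$. For finite sets $P,Q$ of labels, we have $f(P)\setminus f(Q)\subset f(P\setminus Q)$ and
\[
|f(P)\setminus f(Q)|=|f(P\cup Q)|-|f(Q)|\ge|P\setminus Q|-\col_f(P\cup Q).
\]
Therefore
\begin{equation}\label{eq:sketch}
\delta(s,t)-2\col_f\bigl(Q(s)\cup Q(t)\bigr)\le\delta_f(s,t)\le\delta(s,t).
\end{equation}

\emph{Step 3: the neighbourhood of a cell.} Let $s\in A$ and $x\in W(C(s))$, and suppose that $(s,x)$ is not bad. We show that $x$ is close to $s$ itself. Choose $s'\in C(s)$ with $\psi_{k+2}(s',x)\le p$. By \eqref{eq:tri}, $\psi_{k+1}(s',\pi(x))\le2p$. Hence
\[
\delta_f(s,\pi(x))=\delta_f(s',\pi(x))\le\delta(s',\pi(x))\le4p .
\]
The left inequality in \eqref{eq:sketch} now gives $\chi_k(s,\pi(x))\le\delta(s,\pi(x))\le20p$. By \eqref{eq:onA}, $\psi_{j+1}(s,\pi(x))\le41p$. Since $\psi_{j+1}(\pi(x),x)\le p$, we obtain $\psi_j(s,x)\le42p$.

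By \eqref{eq:small}, $\mu(B_j(s,42p))\le e^{-22p}$ for $s\in A$. Together with \eqref{eq:bad}, this yields
\[
\sum_{s\in A}\mu(s)\,\mu\bigl(W(C(s))\bigr)\le(e^{-22p}+e^{-7p})\mu(A)\le2e^{-7p}\mu(A).
\]
So the cells $C$ with $\mu(W(C))\le4e^{-7p}$ carry at least half of the mass of $A$. One of them has $\mu(C)\ge\frac12 4^{-M}e^{-L}\mu(E)$. As $L,M\lesssim_rp$ and $p\ge1$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:split}
There is $K=K(r)\ge2$ with the following property. Suppose that every point of $E\subset T$ satisfies the splitting condition at $(j,n)$, and that $\mu(E)\ge\exp(-3\cdot2^n)$. Then there are sets $C_1,\dots,C_{N_n}\subset E$ with $\mu(C_l)\ge\exp(-K2^n)$ and
\[
\psi_{j+14}(s,t)>2^n\qquad(s\in C_l,\ t\in C_{l'},\ l\ne l').
\]
\end{theorem}

\begin{proof}
Suppose that $C_1,\dots,C_l$ have been chosen, where $0\le l<N_n=2^p$, each with a neighbourhood of measure at most $4e^{-7p}$. Put $E'=E\setminus\bigcup_{i\le l}W(C_i)$. Then
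\[
\mu(E')\ge e^{-3p}-4\cdot2^pe^{-7p}\ge\tfrac12e^{-3p}\ge e^{-4p}.
\]
Lemma \ref{lem:isolate}, applied to $E'$, gives $C_{l+1}$. The required separation holds because $C_{l+1}\subset E'$. We may take $K=K_0+4$.
\end{proof}

\section{The proof of the main result}

Theorem \ref{thm:main} rests on the following deterministic statement.

\begin{theorem}\label{thm:det}
For any costs satisfying \eqref{eq:std} and any finite non-empty $T\subset\ell^2$,
\[
\Size(T)\overset{(1)}{\lesssim_r}\cM(T)\overset{(2)}{\lesssim_r}\Size_{\rm reg}(T)\le\Size(T).
\]
\end{theorem}

\subsection{The proof of inequality (1)}
This is the usual counting argument; compare \cite[Theorem 1.2]{HWW2}. Fix a separation tree $\cT$ and a probability measure $\mu$ on $T$.

Consider a node whose children have parameters $n$ and $j$, and put $p=2^n$. As $C$ runs over these children, the sets
\[
\{x\in T:\psi_{j+1}(x,s)<p/2\text{ for some }s\in C\}
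\]
are disjoint by \eqref{eq:tri}. One of them has measure at most $2^{-p}$. For every $t$ in the corresponding child,
\[
e^{-h_{j+1}(t)}\le2^{-p}+(1-2^{-p})e^{-p/2}\le e^{-p/5}.
\]
The last inequality is checked directly for $p=1,2$. For $p\ge4$ it follows from $2e^{-p/2}\le e^{-p/4}$.

Start at the root, always pass to such a child, and take a point $t$ in the leaf that is reached. Every non-root node $A$ on this branch satisfies $2^{\nn(A)}\le5h_{\jj(A)+1}(t)$. The values of $\nn$ on the branch are distinct. So for each $j$, the sum of $2^{\nn(A)}$ over its nodes with $\jj(A)=j$ is at most $10h_{j+1}(t)$. Hence $\tau(\cT)\le10r\sum_jr^{-j}h_j(t)$, and $\Size(T)\le10r\cM(T)$. \qed

\subsection{The proof of inequality (2)}
We may assume that $|T|\ge2$. Multiplying $T$ by an integer power of $r$ shifts the index $j$ and multiplies all our functionals by that power. We may therefore assume that
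\begin{equation}\label{eq:diam}
1/r<\diam T\le1 .
\end{equation}
Two points at maximal distance satisfy $\psi_1(s,t)\ge\min\{r^2\|s-t\|_2^2,1\}=1$. They form a regular tree with $\nn=0$ and $\jj=1$, so
\begin{equation}\label{eq:two}
\Size_{\rm reg}(T)\ge1/r .
\end{equation}
For $j\le0$ we have $\psi_j\le r^{2j}$ on $T\times T$, and hence $h_j^\mu\le r^{2j}$. Thus
\begin{equation}\label{eq:I}
\cM(T)\le2+\inf_\mu\max_{t\in T}I_\mu(t),\qquad\text{where }I_\mu(t)=\sum_{j\ge1}r^{-j}h_j^\mu(t).
\end{equation}
The uniform measure shows that $\cM(T)$ is finite.

The value of a tree is a minimum over its branches, so we need a measure for which $I_\mu$ is large on a large set. We find it by multiplicative weights \cite{LW}.

\begin{lemma}\label{lem:boost}
Let $\lambda>0$. Either $\cM(T)\le\lambda+4$, or there are a probability measure $\mu$ charging every point and a set $G\subset T$ such that $\mu(G)\ge1/2$ and $I_\mu>\lambda$ on $G$.
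\end{lemma}

\begin{proof}
Give each point weight $1$, and perform at most $R=\lceil7\log_2|T|\rceil$ rounds. In round $l$, let $\mu_l$ be the probability measure proportional to the weights, and put
\[
G_l=\Bigl\{t\in T:\sum_{j=1}^Rr^{-j}h_j^{\mu_l}(t)>\lambda\Bigr\}.
\]
If $\mu_l(G_l)\ge1/2$, stop: the second alternative holds. Otherwise halve the weights outside $G_l$. This multiplies the total weight by at most $3/4$. In every round,
\begin{equation}\label{eq:hR}
h_j^{\mu_l}(t)\le\log(2^R|T|)\le R .
\end{equation}
In particular $I_{\mu_l}\le\lambda+1$ outside $G_l$.

Suppose that all $R$ rounds are completed. If the weight of $t$ was halved $R_t$ times, then $2^{-R_t}\le|T|(3/4)^R$, so $R_t\ge R/4$. Let $\bar\mu$ be the average of all the $\mu_l$. Let $\bar\mu_t$ be their average over the rounds with $t\notin G_l$. Then $\bar\mu\ge\bar\mu_t/4$, and by convexity
\[
I_{\bar\mu}(t)\le\frac{\log4}{r-1}+I_{\bar\mu_t}(t)\le\lambda+2 .
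\]
This holds for every $t$, so \eqref{eq:I} gives the first alternative.
\end{proof}

Let $K$ be the constant of Theorem \ref{thm:split}, and fix an integer $q=q(r)$ with $4^q\ge2K$. We next choose the scales at which a given point should be separated from others. The selection of peaks is the device of \cite[Lemma 2.9.5]{Tal}.

\begin{lemma}\label{lem:list}
Suppose that $\mu(t)>0$ and $I_\mu(t)>\lambda\ge132$. There is a finite list of pairs $(j_1,n_1),\dots,(j_m,n_m)$ such that:
\begin{enumerate}
\item[(a)] $1\le j_l\le n_l$, and $t$ satisfies the splitting condition at $(j_l,n_l)$;
\item[(b)] $j_{l+1}>j_l$ and $K\le2^{n_{l+1}-n_l}\le(4r)^{j_{l+1}-j_l}$ for $l<m$;
\item[(c)] $\sum_l2^{n_l}r^{-j_l}\ge\lambda/(768q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $h_j=h_j(t)$ and $c_j=r^{-j}h_j$ for $j\ge1$. The sequence $(h_j)$ is bounded. Call $j\ge1$ a \emph{peak} if $c_i\le2^{|i-j|}c_j$ for all $i\ge1$.

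Given $i$, choose $j$ maximizing $2^{-|i-j|}c_j$. By the triangle inequality $j$ is a peak, and $c_i\le2^{-|i-j|}c_j$. Summing over $i$, we see that the sum of $c_j$ over the peaks is at least $\lambda/3$.

Discard the peaks with $h_j<64\cdot2^j$. They contribute at most $64\sum_{j\ge1}4^{-j}\le\lambda/6$, and only finitely many peaks remain. The remaining peaks in some residue class modulo $q$ contribute at least $\lambda/(6q)$. List them as $j_1<\dots<j_m$, and define $n_l$ by
\[
64\cdot2^{n_l}\le h_{j_l}<128\cdot2^{n_l}.
\]
This gives (c) and $n_l\ge j_l$. The peak property gives $h_{j_l+14}\le(2r)^{14}h_{j_l}$, which proves (a). Applied at two consecutive members of the list, it gives
\[
4^q\le(r/2)^{j_{l+1}-j_l}\le h_{j_{l+1}}/h_{j_l}\le(2r)^{j_{l+1}-j_l}.
\]
This ratio is within a factor $2$ of $2^{n_{l+1}-n_l}$, which proves (b).
\end{proof}

\begin{proposition}\label{prop:tree}
Suppose that $\mu$ charges every point, $\mu(G)\ge1/2$, and $I_\mu>\lambda\ge132$ on $G$. Then there is a regular separation tree $\cT$ with root $G$ and $\tau(\cT)\ge r^{-14}\lambda/(768q)$.
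\end{proposition}

\begin{proof}
Fix a list from Lemma \ref{lem:list} for each point of $G$. We build the tree from the root, which has depth $0$. Each node $A$ of depth $l\ge1$ will have two properties. The lists of its points all begin with the same $l$ pairs $(j_1,n_1),\dots,(j_l,n_l)$, and $\mu(A)\ge\exp(-K2^{n_l})$.

Let $A$ be a node of depth $l\ge0$. If some point of $A$ has a list of length $l$, declare $A$ a leaf. Otherwise partition $A$ into sets $A_{j,n}$, $1\le j\le n$, according to the next pair of the list. Since $\sum_{n\ge1}n\exp(-2\cdot2^n)<1$, some pair satisfies
\[
\mu(A_{j,n})\ge\exp(-2\cdot2^n)\mu(A).
\]
In particular $A_{j,n}$ is non-empty. If $l\ge1$, then (b) gives $2^n\ge K2^{n_l}$, so $\mu(A)\ge\exp(-2^n)$. For $l=0$ the same bound follows from $\mu(G)\ge1/2$.

Theorem \ref{thm:split} therefore applies to $E=A_{j,n}$. Take the resulting $N_n$ sets as the children of $A$, with $\nn=n$ and $\jj=j+14$. They have the two required properties at depth $l+1$.

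The lists are finite, so the construction ends. By (b), the result is a regular separation tree. The pairs used along any branch form the entire list of some point. Hence (c) gives the bound on $\tau(\cT)$.
\end{proof}

If $\cM(T)<137$, inequality (2) follows from \eqref{eq:two}. Otherwise take $\lambda=\cM(T)-5$. The second alternative of Lemma \ref{lem:boost} must hold, and Proposition \ref{prop:tree} gives inequality (2). This completes the proof of Theorem \ref{thm:det}. \qed

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given a separation tree in $T$, choose one point in each leaf and intersect all nodes with the resulting finite set. This preserves the structure and the parameters of the tree. Hence $\Size(T)$ and $\Size_{\rm reg}(T)$ are the suprema of their values on finite subsets of $T$. The same is true of $\E\sup_{t\in T}X_t$ by definition. For finite sets, combine Lemma \ref{lem:HWW} with Theorem \ref{thm:det}.
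\end{proof}

\section{Important examples}

\subsection{Case 1: random signs}
Here $\theta_i(y)=\min\{y^2,1\}$, so $\psi_j$ is the distance $\varphi_j^{\mathrm B}$ of \cite{HWW2}.

We recall the conventions of \cite[Definitions 4.2 and 4.3]{HWW2}. A family of children with parameters $n\ge1$ and $j\in\mathbb Z$ has $N_n/2$ members, at mutual $\varphi^{\mathrm B}_{j+2}$-distance strictly greater than $2^n$. The parameter $n$ increases strictly along branches. The size of a tree is its minimal branch sum of $2^nr^{-j}$, plus a term that is at least the diameter of its root. The functional $\rho_{\varphi^{\mathrm B}}(T)$ is the supremum of these sizes, over roots contained in $T$. (Their definition also allows final splittings into singletons, which contribute zero.) In particular, $\rho_{\varphi^{\mathrm B}}(T)\ge\diam T$.

\begin{proof}[Proof of Corollary \ref{cor:bern}]
We use Theorem \ref{thm:main} with $r^2\ge16$ in place of $r$. Let $\cT$ be a separation tree for this parameter, so that siblings are separated in $\varphi^{\mathrm B}_{2\jj}$. Since $\varphi^{\mathrm B}_{2j}(s,t)\le r^{4j}\|s-t\|_2^2$, every non-root node satisfies $r^{-2\jj(A)}\le\diam T$.

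Starting from the root, pass to a child for as long as the children have $\nn\le1$. This happens at most twice. The subtree below the node that we reach has $\nn\ge2$ throughout, and its value is at least $\tau(\cT)-3\diam T$.

In this subtree replace the parameters $(n,j)$ by $(n-1,2j)$, and keep only $N_{n-1}/2$ children in each family. The result is a tree in the sense of \cite{HWW2}, and the remaining branch sums have been halved. Therefore
\[
\tau(\cT)\le3\diam T+2\rho_{\varphi^{\mathrm B}}(T)\le5\rho_{\varphi^{\mathrm B}}(T).\qedhere
\]
\end{proof}

\subsection{Case 2: regular tails}
The trees of \cite{HUW} are defined through
\[
\cN_u(t)=\sup\Bigl\{\sum_it_ix_i:\sum_i\hat U_i(x_i)\le u\Bigr\},\qquad B(u)=\{t:\cN_u(t)\le u\}.
\]
They have two geometric requirements. The sets $A+r^{-\jj(A)}B(2^{\nn(A)})$ must be disjoint for siblings, and the bodies $r^{-\jj(A)}B(2^{\nn(A)})$ must decrease along branches. Under \eqref{eq:reg} and for large $r$, our regular trees meet both requirements once $\jj$ is increased by one.

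Indeed, the identity \cite[(1.22)]{HWW1}, which extends to $\ell^2$ by monotone convergence, reads
\[
\cN_u(t)=\int_0^\infty\min\Bigl\{u,\sum_i\theta_i\bigl(|t_i|/(2a)\bigr)\Bigr\}\,da .
\]
So $\psi_j(s,t)\ge u$ implies $\cN_u(s-t)\ge ur^{-j}/2>2ur^{-j-1}$, which gives disjointness. Under \eqref{eq:reg}, we have $B(8ru)\subset rB(u)$ for $r\ge r_0(C_0)$, by \cite[Lemma 8.3.9]{Tal}. Iterating this inclusion and using \eqref{eq:regular} shows that the bodies decrease. Thus Theorem \ref{thm:main} recovers the existence of large trees of the kind considered in \cite{HUW}.

Without \eqref{eq:reg}, those two requirements are too weak, as the standard basis shows. Take signs, $r=2^\kappa$ with an integer $\kappa\ge3$, and $T=\{e_i:i\ge1\}$. Then $\E\sup_{t\in T}X_t\le1$, while $\cN_u(e_i-e_{i'})=2$ for $u\ge2$ and $i\ne i'$. Arrange basis vectors in a tree whose $l$th generation has $\nn=\kappa l$ and $\jj=l+1$. The associated bodies are $\{\cN_{r^l}\le1/r\}$, so both requirements hold. Each generation contributes $1/r$, and the depth is arbitrary. This is why we measure separation by $\psi_j$.

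\subsection{Case 3: costs that saturate too early}
The definitions of $\psi_j$, $\cM$ and $\Size$ also make sense for $\theta_i(y)=\min\{y^2,\nu_i\}$ with $0<\nu_i\le1$. As for signs, $(\sqrt{\psi_j})_j$ is then an increasing sequence of translation-invariant metrics, and $\psi_j(s,t)\le r^{2j}\|s-t\|_2^2$. These properties do not suffice for Theorem \ref{thm:det}.

\begin{theorem}\label{thm:counter}
Let $r\ge8$ and $g\ge2$ be integers. There are $d\ge1$, numbers $\nu_1,\dots,\nu_d\in(0,1]$ and a finite set $T\subset\mathbb R^d$ such that, for the costs $\min\{y^2,\nu_i\}$,
\[
\diam T\le1,\qquad\Size(T)\le18,\qquad\cM(T)\ge g/8 .
\]
\end{theorem}

\begin{proof}
We build $g$ groups of scales, each contributing a constant to $\cM(T)$. A tree that makes substantial use of one group will have too few points left to use the distant later groups.

\emph{Parameters.} Choose an even integer $b\ge2$ with $4gr^{-b/2}\le1$, and put $Z=r^b\ge64$. Define $m_g,m_{g-1},\dots,m_1$ successively by
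\[
m_a=4g^3Z^{1+m_{a+1}+\dots+m_g},
\]
and let $m=\sum_am_a$. Split $\{m+1,\dots,2m\}$ into consecutive intervals $G_1,\dots,G_g$ of lengths $m_1,\dots,m_g$. Put $k_a=\max G_a$, $D=Z^{2m+1}$ and $N=2^D$. For $k\in G_a$ set
\[
w_k=1/m_a,\qquad p_k=w_kZ^k,\qquad D_k=Z^{k_a}.
\]
Then $\sum_kw_k=g$, $8\le p_k\le D_k$, and $m_aD_k=4g^3D$ for $k\in G_a$.

\emph{The set.} Call a subset of $\{0,1\}^{D_k}$ \emph{sparse} if its density is at most $\exp(-D_k/(2g^2))$. We claim that there are maps $x_k:\{1,\dots,N\}\to\{0,1\}^{D_k}$ such that:
\begin{enumerate}
\item[(a)] every fibre of $x_k$ has at most $2N2^{-D_k}$ points;
\item[(b)] for each $a$, if $x_k(A)$ is sparse for at least $m_a/g$ indices $k\in G_a$, then $\log_2|A|<2Z^{k_a}$;
\item[(c)] the map $t\mapsto(x_k(t))_k$ is injective.
\end{enumerate}
Choose all the $x_k(t)$ independently and uniformly. By Chebyshev's inequality, (a) fails with probability at most $\sum_k4^{D_k}/N\le1/4$. Since $\sum_kD_k\ge4g^3D$, (c) fails with probability at most $N^22^{-4g^3D}\le1/4$.

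For (b) we use the usual union bound for random dispersers; compare \cite{Sip}. Fix $a$ and write $D'=Z^{k_a}$. There are at most $2^{m_a2^{D'}}$ families $(S_k)_{k\in G_a}$ of subsets of the cube. Fix one with at least $m_a/g$ sparse members. A given $t$ satisfies $x_k(t)\in S_k$ for all $k\in G_a$ with probability at most $\exp(-m_aD'/(2g^3))=e^{-2D}$. The probability that at least $4^{D'}$ points do so is at most $(Ne^{-2D})^{4^{D'}}\le2^{-4^{D'}}$. As $D'\ge m+1$, we have $m_a2^{D'}\le4^{D'}/2$. So (b) fails with probability at most $g2^{-4^m}\le1/4$. The claim follows.

Identify $t$ with the vector whose $k$th block is $(p_k/D_k)^{1/2}Z^{-k}x_k(t)$. On that block take $\nu_i=p_k/D_k$. Let $d_k(s,t)\in[0,1]$ be the Hamming distance between $x_k(s)$ and $x_k(t)$, divided by $D_k$. Then $\|s-t\|_2^2\le\sum_kp_kZ^{-2k}\le1$, and
\begin{equation}\label{eq:ex}
\psi_j=\sum_kp_k\min\{r^{2(j-bk)},1\}\,d_k=r^j\sum_kw_kr^{-|j-bk|}d_k .
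\end{equation}

\emph{Measures.} By (a) and the bound $e^{-y}\le1-y/2$ on $[0,1]$, every $s$ satisfies
\[
\frac1N\sum_te^{-\psi_{bk}(s,t)}\le2\Bigl(\frac{1+e^{-p_k/D_k}}2\Bigr)^{D_k}\le2e^{-p_k/4}\le e^{-p_k/8}.
\]
By Jensen's inequality, for any $\mu$ the uniform average of $h^\mu_{bk}$ over $T$ is at least $p_k/8$. Hence $\cM(T)\ge\sum_kZ^{-k}p_k/8=g/8$.

\emph{Trees.} For $j\in\mathbb Z$, let $k(j)\in\{m+1,\dots,2m\}$ minimize $|j-bk|$. Put
\[
\alpha_j=w_{k(j)}r^{-|j-bk(j)|},\qquad\beta_j=\sum_{k\ne k(j)}w_kr^{-|j-bk|}.
\]
We have $\sum_{j:k(j)=k}\alpha_j\le2w_k$. Since $|j-bk|\ge b/2$ for $k\ne k(j)$, we also have $\sum_j\beta_j\le4gr^{-b/2}\le1$.

Fix a separation tree. By a \emph{step} we mean the splitting of a node into children, with parameters $n$ and $j$. For $s,t$ in different children, \eqref{eq:ex} gives $2^nr^{-j}\le\alpha_jd_{k(j)}(s,t)+\beta_j$. Call the step \emph{heavy} if $2^nr^{-j}>\alpha_j/g+\beta_j$. In that case the children are at mutual $d_{k(j)}$-distance greater than $1/g$.

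Of two subsets of $\{0,1\}^{D_k}$ at Hamming distance at least $D_k/g$, one is sparse. Indeed, let $F$ be the Hamming distance to the first set. Then either $F\le\E F-D_k/(2g)$ on the first set, or $F\ge\E F+D_k/(2g)$ on the second. By the bounded differences inequality \cite{McD}, each of these events has probability at most $\exp(-D_k/(2g^2))$.

Follow a branch that passes, at each heavy step, to a child with sparse image under $x_{k(j)}$. Let $\mathcal U$ be the set of values $k(j)$ at its heavy steps. The steps with a given $j$ contribute at most twice the largest of their terms. Thus the branch sum is at most
\[
2\sum_j(\alpha_j/g+\beta_j)+2\sum_{j:k(j)\in\mathcal U}\alpha_j\le6+4\sum_{k\in\mathcal U}w_k .
\]
It remains to show that $\sum_{k\in\mathcal U}w_k\le3$. This is clear if $|\mathcal U\cap G_a|<m_a/g$ for every $a$. Otherwise let $a$ be the first index for which this inequality fails. It suffices to prove that $\mathcal U$ meets no $G_{a'}$ with $a'\ge a+2$.

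Suppose that a heavy step of the branch has $k=k(j)\in G_{a'}$ with $a'\ge a+2$. Then $j\ge bk-b/2$. Using $\max\{g,m_{a'}\}\le m_{a+1}$, we get
\[
2^n>\frac{r^j\alpha_j}g\ge\frac{Z^{k-1}}{gm_{a'}}\ge\frac{Z^{k_a+m_{a+1}}}{m_{a+1}^2}\ge2Z^{k_a+1}.
\]
On the other hand, by \eqref{eq:ex}, a step with parameters $n',j'$ and $k(j')\in G_a$ has $2^{n'}\le2r^{j'}\le2Z^{k_a+1}$. All these steps therefore occur earlier on the branch. By (b), the node being split has fewer than $2^{2Z^{k_a}}<N_n$ points. It cannot have $N_n$ children, which is a contradiction.
\end{proof}

\section{Application}

The algorithm of \cite{HUW} requires \eqref{eq:reg}. Our construction gives an algorithm for all log-concave tails, and its output is a tree that certifies the lower bound.

We count arithmetic operations, comparisons, $\exp$, $\log$ and integer parts of real numbers at unit cost. We also allow unit-cost evaluation of the costs \eqref{eq:theta} and of the thresholds \eqref{eq:thr}. For signs, $a_{(i,1)}=1$ and all other thresholds are infinite.

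\begin{theorem}\label{thm:alg}
Let $r=8$, and let $Y_1,\dots,Y_d$ be as in Theorem \ref{thm:main}. In the above model, there is a deterministic algorithm which, given a finite non-empty $T\subset\mathbb R^d$, runs in time polynomial in $|T|$ and $d$ and returns a regular separation tree $\cT$ with
\[
c\,\tau(\cT)\le\E\max_{t\in T}X_t\le C\,\tau(\cT).
\]
The constants $c,C>0$ and the polynomial are universal.
\end{theorem}

\begin{proof}
Assume that $|T|\ge2$, and rescale so that \eqref{eq:diam} holds. Run the procedure of Lemma \ref{lem:boost} for $\lambda=132\cdot2^i$, $i=0,1,\dots$, until it first completes all $R$ rounds. By \eqref{eq:hR}, this happens at the latest when $\lambda\ge R$. For the final value we have $\cM(T)\le\lambda+4$.

If $i=0$, return the two-point tree of \eqref{eq:two}. Otherwise apply Proposition \ref{prop:tree} to the measure and the set found for $\lambda/2$. In both cases $\tau(\cT)$ is at least a universal multiple of $\cM(T)$. Inequality (1) and Lemma \ref{lem:HWW} then give the stated bounds.

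We now count operations. Recall that $R=O(\log|T|)$. In Lemma \ref{lem:list}, only indices with $64\cdot2^j\le h_j\le R$ are retained. For such $j$ the peak inequality is automatic when $i>j+R$. So the lists are determined by $h_1,\dots,h_{2R}$, and every pair in them has $2^n\le R$.

The tree has fewer than $2|T|$ nodes, and each non-root node requires one application of Lemma \ref{lem:isolate}, with $L,M=O(R)$. The maximal family of balls is found greedily. For $s\in A$, a pair $\omega=(i,l)$ with $z_\omega(s)\ne0$ has $l\le2L$. Hence the labels of $s$ are found by inspecting at most $2Ld$ pairs.

The map $f$ is built as in the proof of Lemma \ref{lem:hash}. For each of at most $6L|T|$ labels, one compares $M$ values of a sum with at most $|T|^2$ terms. Finally, there are at most $|T|$ non-empty cells. We compute their neighbourhoods directly and take the heaviest cell with $\mu(W(C))\le4e^{-7p}$. Each of these tasks takes polynomial time.
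\end{proof}

\end{document}
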